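# Convergence conditions of multigrid methods for variational inequalities with a Lipschitz nonlinear term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In Badea [2016], continuing Badea [2008], a multigrid method was studied for variational inequalities with an operator $F'+T$. Here $F$ is strongly convex with modulus $\alpha$, $F'$ is Lipschitz, and $T$ has Lipschitz constant $\gamma$. The argument of $T$ is frozen during $\kappa$ cycles of the monotone multigrid method (Mandel [1984], Kornhuber [1994], Badea [2014]) and is then updated. Let $q=\gamma/\alpha$, and let $\rho=\tilde C/(\tilde C+1)$ bound the energy reduction factor of one cycle. Theorem 1 of Badea [2016] gives convergence if

$$q<\tfrac12\quad\text{and}\quad 2q+\rho^\kappa(1+3q+4q^2+q^3)<1. \tag{1}$$

This omits half of the range $q<1$ in which the problem is always uniquely solvable. For $\kappa=1$ it requires $q<1/(5\tilde C+2)$, and $\tilde C$ grows with the number of levels. Among later works, Park [2026] finds the best $\tilde C$ for quadratic $F$ and $T=0$, and Bueler and Farrell [2024] give a multilevel method for general operators and assess it numerically. We know of no weakening of (1) in the literature.

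In this paper, under the abstract assumptions of Badea [2016], we prove that the same algorithm converges if

$$q<\max\left\{\frac{1-\rho^{\kappa/2}}{1+\rho^{\kappa/2}},\ \frac1{C_1\big(\sqrt{\tilde C}+\sqrt{\tilde C+1}\big)}\right\},$$

where $C_1$ is a constant of the decomposition, independent of the number of levels for multigrid. The first term admits every $q<1$ when $\kappa$ is large. The second raises the admissible $q$ for $\kappa=1$ from order $\tilde C^{-1}$ to order $\tilde C^{-1/2}$. In the abstract setting, the first term is exactly optimal when $C_1$ is unrestricted, and the whole bound cannot be doubled.

Next, we change only the way the frozen term is updated, and remove both restrictions in (1). With a small enough relaxation parameter, the new algorithm converges geometrically for every $\kappa\ge1$ and every $\gamma$, provided $F'+T$ is strongly monotone.

Finally, we ask whether the original algorithm has a convergence condition on $q$ and $\kappa$ that is free of the number of levels. It does if $T$ is a gradient. For general $T$ in three dimensions it does not: for any $q>0$ and any $\kappa$, the multigrid iterates for a suitable two-obstacle problem are periodic once there are enough levels.

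Section 2 treats both algorithms as subspace corrections in a reflexive Banach space. Section 3 expresses the results in terms of the number of levels and constructs the periodic iterates.

## 2 Abstract convergence results

Let $K$ be a nonempty closed convex subset of a reflexive Banach space $V$. Let $F:V\to\mathbf R$ be Gâteaux differentiable and $T:V\to V'$. We suppose that, for some $\alpha,\beta,\gamma>0$ and all $v,w\in V$,

$$\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta\|v-w\|, \tag{2}$$

$$\|T(v)-T(w)\|_{V'}\le\gamma\|v-w\|. \tag{3}$$

The problem is

$$u\in K:\quad\langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{4}$$

It has exactly one solution if $F'+T$ is strongly monotone on $K$ (Kinderlehrer and Stampacchia [1980], Chapter III), in particular if $q=\gamma/\alpha<1$.

We use the scaled norms $|v|=(\alpha/2)^{1/2}\|v\|$ on $V$ and $|\ell|=(2\alpha)^{-1/2}\|\ell\|_{V'}$ on $V'$. Then

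$$\langle\ell,v\rangle\le2|\ell||v|,\qquad |T(v)-T(w)|\le q|v-w|,\qquad F(v)-F(w)\ge\langle F'(w),v-w\rangle+|v-w|^2. \tag{5}$$

For a *load* $\ell\in V'$ we write $F_\ell=F+\langle\ell,\cdot\rangle$. Let $V_{ji}\subset V_j\subset V$, for $1\le j\le J$ and $1\le i\le I_j$, be closed subspaces, and let $I=\max_jI_j$. The three assumptions below are those of Badea [2016].

**Assumption 1.** *Given $w\in K$, closed convex sets $\mathcal K_j\subset V_j$ and elements $w_j\in\mathcal K_j$ are chosen in the order $j=J,\dots,1$, so that $0\in\mathcal K_j$ and $w+w_J+\dots+w_{j+1}+\mathcal K_j\subset K$.*

A *cycle for the load $\ell$*, started at $w\in K$, runs through $j=J,\dots,1$ and, on each level, through $i=1,\dots,I_j$. Let $\bar w_{ji}=w_{j1}+\dots+w_{j,i-1}$. The cycle finds $w_{ji}\in V_{ji}$ with $\bar w_{ji}+w_{ji}\in\mathcal K_j$ and

$$\langle F_\ell'(w^{ji}),v-w_{ji}\rangle\ge0\quad\text{for all }v\in V_{ji}\text{ with }\bar w_{ji}+v\in\mathcal K_j, \tag{6}$$

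where $w^{ji}$ is $w$ plus all corrections up to and including $w_{ji}$. The sets $\mathcal K_j$ are formed with $w_j=\sum_iw_{ji}$ and may be chosen anew in each cycle. The result is $w^+=w+\sum_jw_j\in K$.

**Algorithm 1** (Badea [2016]). *Take $u^0\in K$. For $n\ge0$, obtain $u^{n+1}$ from $u^n$ by $\kappa\ge1$ cycles for the load $T(u^n)$.*

**Assumption 2.** *There are constants $\beta_{jk}=\beta_{kj}\in(0,1]$ and $C_1\ge1$ such that, for all $v\in V$ and $v_{ji},w_{ji}\in V_{ji}$,*

$$\langle F'(v+v_{ji})-F'(v),w_{kl}\rangle\le\beta\beta_{jk}\|v_{ji}\|\|w_{kl}\|,\qquad \Big\|\sum w_{ji}\Big\|^2\le C_1^2\sum\|w_{ji}\|^2.$$

**Assumption 3.** *There is $C_2>0$ with the following property. Let $w,y\in K$, and let $w_{ji}\in V_{ji}$ satisfy $\bar w_{ji}+w_{ji}\in\mathcal K_j$, the sets being formed from $w$ and $w_j=\sum_iw_{ji}$. Then $y-w=\sum y_{ji}$ for some $y_{ji}\in V_{ji}$ with $\bar w_{ji}+y_{ji}\in\mathcal K_j$ and*

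$$\sum\|y_{ji}\|^2\le C_2^2\Big(\|y-w\|^2+\sum\|w_{ji}\|^2\Big).$$

Let $P\ell$ be the minimizer of $F_\ell$ on $K$. For $v\in K$ put

$$\Gamma(v,\ell)=F_\ell(v)-F_\ell(P\ell),\qquad s(v,\ell)=\Gamma(v,\ell)^{1/2}.$$

From (5) and the definition of $\Gamma$,

$$|v-P\ell|\le s(v,\ell), \tag{7}$$

$$\Gamma(v,\ell')-\Gamma(w,\ell')=\Gamma(v,\ell)-\Gamma(w,\ell)+\langle\ell'-\ell,v-w\rangle. \tag{8}$$

Problem (4) says that $u=P(T(u))$. As in Badea [2016], we measure the error by

$$E(v)=\Gamma(v,T(u))=F(v)-F(u)+\langle T(u),v-u\rangle\ge|v-u|^2.$$

The first lemma lets us change the load with no loss of constants, although $s$ is not a norm.

**Lemma 1.** *For $v\in K$ and $\ell,\ell'\in V'$, we have $s(v,\ell')\le s(v,\ell)+|\ell'-\ell|$.*

*Proof.* Let $y=P\ell$, $w=P\ell'$, $g=|\ell'-\ell|$ and $s=s(v,\ell)$. By (8), (5) and (7),

$$\Gamma(v,\ell')\le s^2-|w-y|^2+2g|v-y|+2g|w-y|\le s^2+2gs+g^2.\qquad\square$$

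The second lemma is Theorem 2.2 of Badea [2014], with a slightly smaller constant. We include the argument because we also need its intermediate bounds.

**Lemma 2.** *Let (2) and Assumptions 1–3 hold. Then every cycle satisfies, with $D=F_\ell(w)-F_\ell(w^+)$,*

$$\sum|w_{ji}|^2\le D,\qquad |w^+-w|^2\le C_1^2D, \tag{9}$$

$$\Gamma(w^+,\ell)\le\tilde CD, \tag{10}$$

*where $\tilde C=\frac{2B}\alpha\big(1+C_2+C_1C_2+\frac{BC_2^2}{2\alpha}\big)$ and $B=\beta I\max_k\sum_j\beta_{kj}$.*

*Proof.* Taking $v=0$ in (6) and using (5), we see that the correction $w_{ji}$ lowers $F_\ell$ by at least $|w_{ji}|^2$. With Assumption 2 this gives (9).

Let $y=P\ell$, $e=\|w^+-y\|$ and $W^2=\sum\|w_{ji}\|^2$, and take $y_{ji}$ from Assumption 3. By (5) and (6),

$$\Gamma(w^+,\ell)+\tfrac\alpha2e^2\le\sum\langle F_\ell'(w^+),w_{ji}-y_{ji}\rangle\le\sum\langle F'(w^+)-F'(w^{ji}),w_{ji}-y_{ji}\rangle.$$

Telescope each difference of derivatives over the later corrections. By Assumptions 2 and 3, the last sum is at most

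$$BW\Big(\sum\|w_{ji}-y_{ji}\|^2\Big)^{1/2}\le BW\big(W+C_2(e+C_1W+W)\big).$$

Now use $BC_2We\le\frac\alpha2e^2+\frac{B^2C_2^2}{2\alpha}W^2$ and $W^2\le2D/\alpha$. $\square$

From now on, $\tilde C>0$ is *any* constant for which (10) holds for all cycles. We set

$$\rho=\frac{\tilde C}{\tilde C+1},\qquad r=\rho^{\kappa/2},\qquad \Lambda=\sqrt{\tilde C}+\sqrt{\tilde C+1},\qquad \sigma=\min\Big\{\frac{1+r}{1-r},\,C_1\Lambda\Big\}.$$

By (10), a cycle for $\ell$ multiplies $s(\cdot,\ell)$ by at most $\sqrt\rho$. Note that $\Lambda^2=(1+\sqrt\rho)/(1-\sqrt\rho)$ and $\sigma>1$.

**Theorem 1.** *Let (2), (3) and Assumptions 1–3 hold, and let $q=\gamma/\alpha<1$. Then the iterates of Algorithm 1 satisfy*

$$E(u^{n+1})\le(q+r+qr)^2E(u^n). \tag{11}$$

*If*

$$\sigma\,\gamma/\alpha<1, \tag{12}$$

*then Algorithm 1 converges from every $u^0\in K$, and*

$$\frac\alpha2\|u^n-u\|^2\le E(u^n)\le\Big(\frac{1+q}{1-q}\Big)^2\big[1-(1-r)(1-\sigma q)\big]^{2n}E(u^0). \tag{13}$$

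*Proof.* We follow the quantity $G_n=s(u^n,T(u^n))$, whose square is a regularized gap function in the sense of Fukushima [1992]. Since $|T(u^n)-T(u)|\le qE(u^n)^{1/2}$, Lemma 1 gives

$$(1-q)E(u^n)^{1/2}\le G_n\le(1+q)E(u^n)^{1/2} \tag{14}$$

and

$$E(u^{n+1})^{1/2}\le s(u^{n+1},T(u^n))+qE(u^n)^{1/2}\le rG_n+qE(u^n)^{1/2}.$$

This proves (11).

Fix $n$, and let $a_k$ be the value of $s(\cdot,T(u^n))$ after $k$ cycles. Thus $a_0=G_n$ and $a_\kappa\le ra_0$. By (7),

$$|u^{n+1}-u^n|\le a_0+a_\kappa\le\frac{1+r}{1-r}(a_0-a_\kappa).$$

In the same way, $a_k\le\sqrt\rho\,a_{k-1}$ gives $a_{k-1}+a_k\le\Lambda^2(a_{k-1}-a_k)$. So, by (9), the $k$-th cycle moves the iterate by at most

$$C_1(a_{k-1}^2-a_k^2)^{1/2}\le C_1\Lambda(a_{k-1}-a_k).$$

(This bound on one step also appears in Park [2026], proof of Lemma 3.2.) Summing over $k$ and taking the better of the two estimates, we get

$$|u^{n+1}-u^n|\le\sigma(a_0-a_\kappa).$$

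Lemma 1 and (12) now yield

$$G_{n+1}\le a_\kappa+q|u^{n+1}-u^n|\le\sigma qa_0+(1-\sigma q)a_\kappa\le\big[1-(1-r)(1-\sigma q)\big]G_n.$$

Together with (14), this proves (13). $\square$

*Remark 1.* Since $2r(1+q)\le1+r^2(1+q)^2$, we have, for $0<q<1$,

$$(q+r+qr)^2\le q+q^2+r^2(1+q)^3<2q+\rho^\kappa(1+3q+4q^2+q^3).$$

The last expression is the rate in Badea [2016]. Hence (11) always improves that rate, and (1) implies (12). For an inner solver that contracts the norm, the factor $q+r+qr$ is a familiar consequence of the triangle inequality; see Haberl et al. [2021] for related inexact fixed point iterations. Our cycles are only known to contract the energy, which is why Lemma 1 is needed.

The next theorem shows how little room is left in (11) and (12).

**Theorem 2.** *Let $\kappa\ge1$, $0<q<1$ and $\tilde C>0$.*

*(a) There are data satisfying (2), (3), (10) and Assumptions 1–3, with some $C_1$ and $C_2$, for which $E(u^0)>0$ and (11) is an equality for all $n$. For these data, Algorithm 1 fails to converge if $q(1+r)/(1-r)\ge1$.*

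*(b) If $\tilde C\ge1$, there are data satisfying the same hypotheses with $\alpha=\beta=I=1$, $J=2$, $C_1=\sqrt2$ and $C_2^2\le2(\tilde C+1)$, for which Algorithm 1 diverges if $\sigma q\ge2$.*

*Proof.* In both examples $K=V$ is Euclidean and $F=\frac12\|\cdot\|^2$, so $P\ell=-\ell$. The operator $T$ is linear and $u=0$.

(a) Let $V=\mathbf C^2$, regarded as a real space, and let $(\cdot,\cdot)$ be the Hermitian product. Choose $m\ge3$ with $\cos^m(\pi/m)>\sqrt\rho$. Choose $t\in(0,1)$ so that $\zeta=1-t+te^{2\pi\mathrm i/m}$ has argument $\pi/(\kappa m)$. Since $|\zeta|\ge\cos(\pi/m)$, we have $|\zeta|^m>\sqrt\rho$. The unit vectors

$$x_k=\big(\sqrt{1-t},\ \sqrt t\,e^{-2\pi\mathrm ik/m}\big),\qquad 0\le k\le m,$$

satisfy $(x_{k-1},x_k)=\zeta$ and $x_m=x_0$. Add a unit vector $x_{m+1}$ with $|(x_0,x_{m+1})|^2=\sqrt\rho/|\zeta|^m$, and let $x_{m+2}=x_0$.

Take $J=1$, $\mathcal K_1=V$ and the subspaces $(\mathbf Cx_k)^\perp$, $k=0,\dots,m+2$. They span $V$, so Assumptions 1–3 hold. A cycle projects $w-P\ell$ successively onto the lines $\mathbf Cx_k$. The product of these projections is $\sqrt\rho\,e^{\mathrm i\pi/\kappa}$ times the projection onto $\mathbf Cx_0$. Hence (10) holds, and $\kappa$ cycles multiply an error in $\mathbf Cx_0$ by $-r$. For $T(v)=qv$ and $u^0=x_0$ we obtain $u^{n+1}=-(q+r+qr)u^n$.

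(b) Let $V=V_{11}=V_{21}=\mathbf C$ and $\cos\vartheta=\sqrt\rho$. Then $0<\vartheta\le\pi/4$ and $\Lambda=\cot(\vartheta/2)$. Let $\mathcal K_2,\mathcal K_1$ be any two real lines through $0$ at angle $\vartheta$. Assumptions 1–3 hold with $C_1^2=2$ and $C_2^2=1/(1-\cos\vartheta)\le2(\tilde C+1)$, and (10) holds too.

In a cycle with initial error $e=w-P\ell\ne0$, choose $\mathcal K_2\perp e$. Depending on the side on which $\mathcal K_1$ lies, the cycle multiplies $e$ by $\sqrt\rho\exp(\pm\mathrm i\vartheta)$. Thus $\kappa$ cycles multiply it by $z=r\exp(\mathrm i\psi)$, where $\psi$ may be any of $\kappa\vartheta,(\kappa-2)\vartheta,\dots,-\kappa\vartheta$.

For $T(v)=bv$ with $|b|=q$, we get $u^{n+1}=(z-b(1-z))u^n$. For a suitable argument of $b$, this factor has modulus $r+q|1-z|$. As $|1-z|\ge(1+r)\sin(\psi/2)$, it suffices to find $\psi$ with

$$X:=\frac{1+r}{1-r}\sin\frac\psi2>\frac\sigma2.$$

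If $\kappa\vartheta\ge\pi/2$, some admissible $\psi$ lies in $[\pi/2,\pi]$, and then $X\ge\sigma/\sqrt2$. Otherwise take $\psi=\kappa\vartheta$. The inequality $\tanh(\kappa x)\le\kappa\tanh x$, with $x=-\frac14\ln\rho$, gives $(1+r)/(1-r)\ge\Lambda^2/\kappa$. Also $\sin(\psi/2)\ge\sqrt2\kappa\vartheta/\pi$ and $\vartheta\Lambda>\pi/2$. Hence $X>\sqrt2\Lambda/2\ge\sigma/2$. $\square$

When $T$ is a gradient, as it is for scalar semilinear problems, $\tilde C$ can be removed from the convergence condition.

**Proposition 1.** *Let (2), (3) and Assumptions 1–3 hold, with $q<1$ and $T=\Psi'$. Put $\Phi(v)=F(v)+\Psi(v)-F(u)-\Psi(u)$. If $\kappa=1$ and $c:=1-C_1^2q>0$, then Algorithm 1 satisfies*

$$(1-q)|u^n-u|^2\le\Phi(u^n)\le\Big[1-\frac{c(1-q)}{\tilde C+1}\Big]^n\Phi(u^0).$$

*If instead $u^{n+1}$ is defined as the midpoint of $u^n$ and the result of the $\kappa$ cycles, the same estimate holds with $c=1/2$, for all $\kappa\ge1$ and all $q<1$.*

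*Proof.* By (3), $|\Psi(v)-\Psi(w)-\langle T(w),v-w\rangle|\le q|v-w|^2$. With (4) and (5), this gives the first inequality. For $w=u^n$ and $\ell=T(w)$, it also gives

$$\big|\Phi(v)-\Phi(w)-F_\ell(v)+F_\ell(w)\big|\le q|v-w|^2. \tag{15}$$

By strong convexity and (15),

$$\Gamma(w,\ell)\ge F_\ell(w)-F_\ell\big(qw+(1-q)u\big)\ge(1-q)\big(F_\ell(w)-F_\ell(u)+q|w-u|^2\big)\ge(1-q)\Phi(w).$$

So the cycles lower $F_\ell$ by an amount $D\ge(1-q)\Phi(w)/(\tilde C+1)$. Let $\Delta$ be their total correction. For $\kappa=1$, (15) and (9) give $\Phi(w+\Delta)\le\Phi(w)-(1-C_1^2q)D$. For any $\kappa$, (15) and strong convexity give $\Phi(w+\Delta/2)\le\Phi(w)-D/2-(1-q)|\Delta|^2/4$. $\square$

We now return to general $T$ and allow any $\gamma$. We only ask that, for some $\delta\in(0,1]$,

$$\langle T(v)-T(w),v-w\rangle\ge-(1-\delta)\langle F'(v)-F'(w),v-w\rangle\quad\text{for }v,w\in K. \tag{16}$$

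By (2), such a $\delta$ exists exactly when $F'+T$ is strongly monotone on $K$. One can take $\delta=1-q$ if $q<1$, and $\delta=1$ if $T$ is monotone.

**Algorithm 2.** *Take $\theta\in(0,1)$, $u^{-1}=u^0\in K$ and $\ell^{-1}=T(u^0)$. For $n\ge0$, set*

$$\ell^n=(1-\theta)\ell^{n-1}+\theta\big(2T(u^n)-T(u^{n-1})\big),$$

*and obtain $u^{n+1}$ from $u^n$ by $\kappa\ge1$ cycles for the load $\ell^n$.*

An iteration uses the same cycles as Algorithm 1 and one new value of $T$. The extrapolation of $T$, and the functional $H_n$ in the proof below, are adapted from Malitsky and Tam [2020] and Kotsalis et al. [2022]. There the proximal subproblems are solved exactly. Here one cycle may be all that is spent on them, so their errors must be controlled as well.

**Theorem 3.** *Let (2), (3), (16) and Assumptions 1–3 hold. Let $\kappa\ge1$ be arbitrary and $Q=\max\{1,\gamma/\alpha\}$. If*

$$0<\theta\le\frac{1-r}{5Q+70\,rQ^2/\delta}, \tag{17}$$

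*then Algorithm 2 converges from every $u^0\in K$, and*

$$\|u^n-u\|\le\frac{16Q^2}\delta\Big(1-\frac{\theta\delta}5\Big)^n\Big(\frac2\alpha E(u^0)\Big)^{1/2}. \tag{18}$$

*Proof.* Let $\tau=\theta/(1-\theta)$, so that $\tau Q\le1/4$. Put $y^n=P\ell^{n-1}$ for $n\ge0$, put $y^{-1}=y^0$, and write

$$A_n=\Gamma(u,\ell^{n-1}),\qquad d_n=|y^n-y^{n-1}|,\qquad \varepsilon_n=s(u^n,\ell^{n-1}),\qquad L_n=|\ell^{n-1}-T(u)|,$$

with $\varepsilon_{-1}=\varepsilon_0$. By (7), $|y^n-u|^2\le A_n$ and $|u^n-y^n|\le\varepsilon_n$. With $g_n=T(y^n)-T(y^{n-1})$, we therefore have

$$\hat T_n:=2T(u^n)-T(u^{n-1})=T(y^{n+1})-g_{n+1}+g_n+\xi_n,\qquad |\xi_n|\le Q(2\varepsilon_n+\varepsilon_{n-1}).$$

First we estimate the exact minimizers. Write $y=y^{n+1}$. Since $\ell^n-\ell^{n-1}=\tau(\hat T_n-\ell^n)$, (8) and (7) give

$$A_{n+1}+d_{n+1}^2\le A_n+\tau\langle\hat T_n-\ell^n,u-y\rangle. \tag{19}$$

Adding the variational inequalities satisfied by $y$ and $u$, and then using (8), we get

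$$\langle F'(y)-F'(u),y-u\rangle\le\langle T(u)-\ell^n,y-u\rangle=A_{n+1}+E(y).$$

With (16), it follows that

$$\langle T(y)-\ell^n,u-y\rangle\le-\delta\big(A_{n+1}+|y-u|^2\big).$$

Moreover,

$$\tau\langle g_n,y^n-y\rangle\le\tfrac14(d_n^2+d_{n+1}^2),\qquad \langle\xi_n,u-y\rangle\le\delta|y-u|^2+|\xi_n|^2/\delta.$$

Define $H_n=A_n+\tau\langle g_n,u-y^n\rangle+\frac14d_n^2$. Inserting the last three bounds in (19) yields

$$H_{n+1}+\tau\delta A_{n+1}+\tfrac12d_{n+1}^2\le H_n+\tau|\xi_n|^2/\delta.$$

Since $\tau|\langle g_n,u-y^n\rangle|\le\frac14(d_n^2+A_n)$, we have $\frac34A_n\le H_n\le\frac54A_n+\frac12d_n^2$. Hence

$$\big(1+\tfrac45\tau\delta\big)H_{n+1}\le H_n+\tau|\xi_n|^2/\delta. \tag{20}$$

Next, let $\lambda=1-\theta\delta/5\ge24/25$ and $M_n=12Q^2\delta^{-1}\lambda^nE(u^0)^{1/2}$. We show by induction that

$$H_n\le M_n^2,\qquad L_n\le6QM_n,\qquad \varepsilon_n\le\frac\delta{6Q}M_n. \tag{21}$$

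These bounds imply $|u^n-u|\le(\frac2{\sqrt3}+\frac16)M_n\le\frac43M_n$, which is (18).

For $n=0$, Lemma 1 gives $H_0^{1/2}\le L_0\le QE(u^0)^{1/2}$ and $\varepsilon_0\le2QE(u^0)^{1/2}$, so (21) holds. Suppose it holds up to $n$. Then

$$|\xi_n|^2\le0.26\,\delta^2M_n^2,\qquad |\hat T_n-T(u)|\le4.5\,QM_n.$$

Because $\tau\delta\le1/4$, we have $\lambda^2(1+0.8\tau\delta)\ge(1-0.4\tau\delta)(1+0.8\tau\delta)\ge1+0.32\tau\delta$. So (20) gives $H_{n+1}\le M_{n+1}^2$. By the definition of $\ell^n$,

$$L_{n+1}\le\big(6(1-\theta)+4.5\theta\big)QM_n\le6QM_{n+1},\qquad |\ell^n-\ell^{n-1}|\le10.5\,\theta QM_n.$$

Finally, Lemma 1 and (17) give

$$\varepsilon_{n+1}\le r\big(\varepsilon_n+|\ell^n-\ell^{n-1}|\big)\le\frac\delta{6Q}\big(r+0.9(1-r)\big)M_n\le\frac\delta{6Q}M_{n+1},$$

since $1-\lambda\le(1-r)/25$. $\square$

*Remark 2.* For $\kappa=1$, the value $\theta=\delta/(150Q^2(\tilde C+1))$ is admissible. If $\kappa\ge2(\tilde C+1)\ln(14Q/\delta)$, then $r\le\delta/(14Q)$, the value $\theta=1/(11Q)$ is admissible, and the rate in (18) is $1-\delta/(55Q)$.

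For $q\ge2$, the order $\delta/Q$ is optimal among methods that form linear combinations of values of $T$. This follows from a standard example (compare Zhang et al. [2022]). On $K=V=l^2$, take $F=\frac12\|\cdot\|^2$ and

$$T(v)=-(1-\delta)v+\tfrac q4(S-S^*)v-e_1,$$

where $S$ is the right shift. Then (3) and (16) hold. The solution is a geometric sequence whose ratio has modulus $(1+4\delta^2/q^2)^{1/2}-2\delta/q$. Starting from $0$, $n$ evaluations of $T$ reach only the first $n$ coordinates, so the error is at least $(1-2\delta/q)^n\|u\|$.

## 3 Multilevel and multigrid methods

Let $V_j=V_{h_j}\subset H_0^1(\Omega)$ be linear finite element spaces on $J\ge2$ regular meshes of $\Omega\subset\mathbf R^d$, obtained by uniform refinement. Let $V=V_J$, and let $K=[\varphi,\psi]$ with $\varphi,\psi\in V$. The level sets are $\mathcal K_j=[\varphi_j,\psi_j]$, where $\varphi_J=\varphi-w$, $\psi_J=\psi-w$ and, at a node $x$ of level $j<J$,

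$$\varphi_j(x)=\max_{x'}(\varphi_{j+1}-w_{j+1})(x'),\qquad \psi_j(x)=\min_{x'}(\psi_{j+1}-w_{j+1})(x'). \tag{22}$$

Here $x'$ runs over the nodes of level $j+1$ in the support of the basis function of $x$.

Assumptions 1–3 are verified in Badea [2014] for overlapping decompositions of the levels, so Section 2 applies to those multilevel methods. In the multigrid case, each $V_{ji}$ is spanned by the nodal basis functions of one colour, whose supports do not overlap. Then $I$ and $C_1$ are bounded independently of $J$, and one can take

$$\tilde C=\tilde C(J)=CJS_d(J)^2,\qquad S_1(J)=(J-1)^{1/2},\quad S_2(J)=CJ,\quad S_3(J)=C^J,$$

with $C$ independent of $J$ (Badea [2014]; Badea [2016], Section 3). Since $r\le\exp(-\kappa/(2\tilde C+2))$, the results of Section 2 give the following.

**Corollary 1.** *Let (2) and (3) hold, and let $d\le3$. For the multigrid method and a two-obstacle set:*

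1. *Algorithm 1 converges geometrically if $\gamma<\alpha$ and $\kappa>2(\tilde C(J)+1)\ln\frac{\alpha+\gamma}{\alpha-\gamma}$.*
2. *It converges geometrically for every $\kappa\ge1$ if $\gamma/\alpha\le c/(J^{1/2}S_d(J))$, where $c>0$ is independent of $J$.*
3. *If $T$ is a gradient and $\gamma/\alpha<C_1^{-2}$, it converges geometrically with $\kappa=1$ for every $J$.*
4. *If (16) holds, then for any $\gamma$ Algorithm 2 satisfies (18) with the rate $1-\delta/(55Q)$, when $\theta=1/(11Q)$ and $\kappa=\lceil2(\tilde C(J)+1)\ln(14Q/\delta)\rceil$.*

For example, with $d=2$ and $\kappa=1$, item 2 admits $\gamma/\alpha$ of order $J^{-3/2}$, whereas (1) admits order $J^{-3}$.

We now show that for general $T$ some dependence on $J$ must remain. Let $\Omega=(0,2N)\times(0,2)^2$. On level $j$, use cubes of side $h_j=2^{-j}$, each cut into six tetrahedra in the standard nested way. Colour the nodes with eight colours according to the parities of their grid coordinates. Take $\|v\|=\|\nabla v\|_{L^2}$ and $F=\frac12\|\cdot\|^2$, so that $\alpha=\beta=1$.

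**Theorem 4.** *For every $\gamma\in(0,1)$ there is an $N$ with the following property. For every $\kappa\ge1$ and all sufficiently large $J$, there are obstacles $\varphi,\psi$, an operator $T$ satisfying (3), and a starting point in $K$, such that the iterates of Algorithm 1 with the sets (22) are periodic and not constant.*

*Proof.* The idea is that a load of small norm can push a sparse set of nodes onto the obstacles and so block the coarse corrections. This makes a cube hold its state while the rest of its load changes. We combine $N$ such cubes, shifted in time.

We identify loads with functions through the scalar product $(\cdot,\cdot)$ of $\|\cdot\|$, and $C$ denotes absolute constants. In Steps 1 and 2 we work on the cube $\omega=(0,2)^3$, fix $N\ge2$, $\kappa$ and $\epsilon\in(0,1)$, and let $J\to\infty$.

*Step 1: auxiliary runs.* Let $h=h_J$, and choose the level $j'$ so that $H=h_{j'}$ satisfies $\epsilon^2\le h/H^3<8\epsilon^2$. This is the critical scaling for small holes of Cioranescu and Murat [1982]. Both $H$ and $h/H$ tend to $0$. Inside each cube $Z$ of level $j'$, choose two distinct nodes $p_Z^+,p_Z^-$ of level $J$, of the colour that is corrected first. We call them *pins*.

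A *run with target* $f\in V_J$ consists of $\kappa$ cycles for $\frac12\|z-f\|^2$, started at $z=0$. In a *free* run, the obstacles are $0$ on $\partial\omega$ and infinite at all interior nodes. A *pinned* run has in addition the constraints $z(p_Z^+)\le0\le z(p_Z^-)$. Suppose that the targets satisfy $\|f\|\le2$ and form a relatively compact sequence in $H^1_0(\omega)$ as $J$ varies. For a given cycle, put $W_j^2=\sum_i\|w_{ji}\|^2$. By scaling, $W_j^2$ is comparable to $h_j\sum_xw_j(x)^2$, summed over the nodes of level $j$, and to $h_j^{-2}\|w_j\|_{L^2}^2$. We need three facts.

(i) *The results of each cycle form a relatively compact sequence. Moreover, $\sum_{j>j'}W_j^2\to0$ and $\|\sum_{j>j'}w_j\|\to0$.*

By induction, assume that the starting points $z$ of the cycle are relatively compact. Let $w^{>m}=\sum_{j>m}w_j$. Each correction lowers $\|z-f\|^2$ by at least its own squared norm, so

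$$\sum_{j>m}W_j^2+\|w^{>m}\|^2\le2(f-z,w^{>m}). \tag{23}$$

As $\|f-z\|\le2$, the left side is at most $16$. Hence $\|w^{>m}\|_{L^2}\le C\sum_{j>m}h_jW_j\le Ch_m$. A sequence that is bounded in $H^1_0$ and tends to $0$ in $L^2$ tends weakly to $0$ in $H_0^1$. By the compactness of $f-z$, the right side of (23) therefore tends to $0$ as $m\to\infty$, uniformly in $J$. The remaining part $\sum_{j\le m}w_j$ is bounded in the finite dimensional space $V_m$. This proves (i).

(ii) *The result of a pinned run tends to $0$.*

By induction, assume that the starting point $z$ of a cycle tends to $0$. Write its result as $y+v$, with $y=z+w^{>j'}$ and $v\in V_{j'}$. By (i), $\|y\|\to0$, and $v$ is bounded. The constraints at the pins give

$$\max_Z|v|\le|y(p_Z^+)|+|y(p_Z^-)|+\operatorname{osc}_Zv.$$

Scaling gives $(\operatorname{osc}_Zv)^2\le CH^{-1}\|\nabla v\|^2_{L^2(Z)}$. The inverse inequality from $L^6$ to $L^\infty$ and the Sobolev–Poincaré inequality give

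$$|y(p_Z^\pm)|^2\le C\big(H^{-3}\|y\|_{L^2(Z)}^2+h^{-1}\|\nabla y\|_{L^2(Z)}^2\big).$$

Multiplying by $H^3$ and summing over $Z$, we obtain

$$\|v\|_{L^2}^2\le C\epsilon^{-2}\|y\|^2+CH^2\|v\|^2\to0.$$

So $y+v$ tends weakly to $0$. Since the run lowers its functional, $\|y+v\|^2\le2(f,y+v)\to0$.

(iii) *For a node $x$ of level $J$, let $\mu(x)$ be the sum, over all cycles of the run and all $j$, of the largest $|w_j(x')|$ among the nodes $x'$ of level $j$ within distance $4h_j$ of $x$. Then*

$$\limsup_{J\to\infty}\Big(h\sum_{p\text{ a pin}}\mu(p)^2\Big)^{1/2}\le C\kappa\epsilon.$$

A node of level $j$ is within distance $4h_j$ of at most $C(1+h_j^3/H^3)$ pins. By Minkowski's inequality, each cycle thus contributes at most

$$C\sum_j\big((h/h_j)^{1/2}+\epsilon h_j\big)W_j.$$

The terms containing $\epsilon$ sum to at most $C\epsilon$. The others sum to at most $C(h/H)^{1/2}+C(\sum_{j>j'}W_j^2)^{1/2}$, which tends to $0$ by (i).

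*Step 2: a periodic sequence on one cube.* Let $b$ be the basis function of level $1$ at the centre of $\omega$, scaled so that $\|b\|=1$. Let $c=c^0$ be the result of the free run with target $f^0=b$.

In a free run, (22) gives infinite bounds at every node of level $j$ whose distance from $\partial\omega$ is at least $2h_j$. Thus, right after the centre is corrected on level $1$ in the first cycle, the iterate $z$ satisfies $(z-b,b)=0$. By Assumption 2,

$$1\le\|z\|^2\le C_1^2\sum_jW_j^2\le C_1^2\big(1-\|c-b\|^2\big)\le2C_1^2\|c\|. \tag{24}$$

Also $\|c-b\|\le1$, so $a=b-c/2$ has $\|a\|\le1$.

Define two sequences that change sign when $n$ is replaced by $n+N$. The first is fixed by $\chi(n)=1$ for $1\le n\le N$. The second is

$$\eta(n)=\frac1{\Sigma_N}\sum_{l}\frac1l\cos\frac{\pi ln}N,\qquad \Sigma_N=\sum_l\frac1l,$$

where $l$ runs over the odd integers in $[1,N)$. Note that $|\eta|\le\eta(0)=1$.

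For $1\le n<N$, let $c^n$ be the result of the pinned run with target $f^n=\eta(n)a-c/2$. These targets are relatively compact by (i), so $c^n\to0$ by (ii). Let $R(x)$ be the sum of $\mu(x)$ over the $N$ runs. We choose the obstacles $\psi=-\varphi=2R$ at the interior nodes, and $0$ on $\partial\omega$. Put

$$\bar u^n=\tfrac12\Big(\sum_{0\le i<n}c^i-\sum_{n\le i<N}c^i\Big),\qquad 0\le n\le N.$$

Then $|\bar u^n(x)|\le R(x)/2$, $\bar u^N=-\bar u^0$, and $\bar u^n-\chi(n)c/2\to0$. For $0\le n<N$, obtain $\hat u^n\in K$ from $\bar u^n$ by changing its values at the pins: to $0$ if $n=0$, and to $\pm\psi(p_Z^\pm)$ otherwise. Set

$$\ell^n=-\hat u^n-f^n,\qquad u^{n+1}=\hat u^n+c^n,\qquad u^0=-u^N.$$

We claim that $\kappa$ cycles for $\ell^n$ take $\hat u^n$ to $u^{n+1}$. In the variable $z=v-\hat u^n$, the functional is that of the $n$-th run, up to a constant. The constraints are those of that run, except that each infinite bound at a node $x$ becomes a finite one of size at least $R(x)$. It suffices to check, one correction after another, that the corrections of the run respect these tighter bounds.

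By (22), $\psi_j(x_j)$ is the minimum of

$$(\psi-\hat u^n-z)(x_J)-\sum_{i>j}w_i(x_i)$$

over the chains $x_j,\dots,x_J$ in which $x_{i+1}$ is a node of level $i+1$ in the support of the basis function of $x_i$. Here $z$ is the starting point of the cycle. Each $x_i$ is within distance $2\sqrt3h_i<4h_i$ of $x_J$. So a chain that ends at a new bound contributes at least

$$R(x_J)-|z(x_J)|-\sum_{i>j}|w_i(x_i)|\ge|w_j(x_j)|.$$

The other chains contribute the same values as in the run. Lower bounds are treated alike, and the claim follows. In particular, all $u^n$ lie in $K$.

The functions $u^n$ and $\hat u^n$ differ only at the pins, hence by an element of $V_{J1}$. The first correction of a cycle therefore takes both to the same function, and all later steps coincide. So $\kappa$ cycles for $\ell^n$ also take $u^n$ to $u^{n+1}$. Since $\varphi=-\psi$, this remains true for all integers $n$ if we set $u^{n+N}=-u^n$ and $\ell^{n+N}=-\ell^n$.

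Both $u^n$ and $\hat u^n$ differ from $\bar u^n$ only at the pins, by at most $3R(p)$ at the pin $p$. The basis functions of the pins are orthogonal, with squared norms of order $h$. By (iii),

$$\limsup_{J\to\infty}\ \max_n\big(\|u^n-\chi(n)c/2\|+\|\ell^n+\eta(n)a\|\big)\le CN\kappa\epsilon. \tag{25}$$

*Step 3: the operator.* Repeat the obstacles on the $N$ copies of $\omega$ that make up $\Omega$. On the common faces, (22) gives $\varphi_j=\psi_j=0$ on every level, so a cycle acts on each copy separately. Let $U^n$ and $\mathcal L^n$ equal $u^{n+m}$ and $\ell^{n+m}$ on the $m$-th copy, $0\le m<N$. Then $\kappa$ cycles for $\mathcal L^n$ take $U^n$ to $U^{n+1}$, and both sequences have period $2N$.

Let $n-n'$ be at distance $k\in\{1,\dots,N\}$ from $2N\mathbf Z$. Counting the terms with opposite signs gives

$$\sum_{m=0}^{N-1}\big(\chi(n+m)-\chi(n'+m)\big)^2=4k.$$

By orthogonality of the trigonometric terms, and since $\sum_{l\ge1}\min\{t^2,l^{-2}\}\le2t$ for $t>0$,

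$$\sum_{m=0}^{N-1}\big(\eta(n+m)-\eta(n'+m)\big)^2=\frac{2N}{\Sigma_N^2}\sum_l\frac1{l^2}\sin^2\frac{\pi lk}{2N}\le\frac{2\pi k}{\Sigma_N^2}.$$

By (24) and (25), for all large $J$,

$$\|U^n-U^{n'}\|\ge\frac{\sqrt k}{2C_1^2}-CN^{3/2}\kappa\epsilon,\qquad \|\mathcal L^n-\mathcal L^{n'}\|\le\frac{\sqrt{2\pi k}}{\Sigma_N}+CN^{3/2}\kappa\epsilon.$$

Here $C_1$ is the constant of the cube $\omega$, and $\Sigma_N\to\infty$. Choose $N$ with $2C_1^2\sqrt{2\pi}/\Sigma_N\le\gamma/2$, and then choose $\epsilon$ small enough. For all large $J$, the points $U^0,\dots,U^{2N-1}$ are distinct and

$$\|\mathcal L^n-\mathcal L^{n'}\|\le\gamma\|U^n-U^{n'}\|.$$

By the theorem of Kirszbraun [1934], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Hence there is a $T$ satisfying (3) with $T(U^n)=\mathcal L^n$ for all $n$. Started at $U^0$, Algorithm 1 produces the sequence $U^n$. $\square$

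*Remark 3.* In Theorem 4, problem (4) has a unique solution, since $\gamma<\alpha$. The obstacles and $T$ depend on $J$, and $T$ need not be a local operator. Theorem 2 concerns the abstract assumptions, and Theorem 4 shows only that $\kappa$ cannot stay bounded as $J$ grows. We have not determined the exact growth of the smallest admissible $\kappa$ for the finite element method.
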